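# The Global Loss Landscape of Relativistic GANs with Lipschitz Discriminators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Fang and Schwing proved that the relativistic pairing GAN (RpGAN) has no bad basins when the discriminator is unconstrained and the $n$ data points are distinct. We analyze the landscape without these two restrictions. For $L$-Lipschitz discriminators and $\delta$-separated data, we bound the depth of all basins for every loss they consider; their theorem is the case $L=\infty$. If the loss attains its maximum, bad basins disappear once $L\delta$ is of order $n$, and this order is in general necessary. For the logistic loss they can occur at every finite $L$, and their worst-case depth is asymptotic to $(1-2/n)e^{-L\delta/(n-2)}$. We also find all concave losses whose landscape is benign for every $L$ and every data set. The only non-decreasing ones are the hinge and linear losses.

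## 1 Introduction

A generative adversarial net (GAN) [1] trains a generator to minimize a loss computed by a discriminator. This loss is non-convex in the generated samples, and its sub-optimal basins are one explanation of mode collapse.

Sun, Fang and Schwing [2] made this explanation precise. They showed that the original JS-GAN has $n^n-n!$ sub-optimal strict local minima. For RpGAN [3, 4], in contrast, a non-increasing path leads from every point to a global minimum. Recent models [5, 6] cite this theorem as a reason to use RpGAN. To our knowledge it is still the strongest global result for that loss.

The theorem lets the discriminator be any continuous function, and it requires distinct data. There are three reasons to go further. **First**, practical discriminators have controlled slopes [5, 7, 8]. **Second**, the unconstrained loss is piecewise constant. The paths of [2] run along plateaus, and a small perturbation can turn a plateau into a barrier. **Third**, repeated data points are the simplest model of modes with unequal weights. Both the Lipschitz constraint (for W-GAN) and general repeated data were left open in [2, Sec. 4.1, App. G.2].

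*Table 1: RpGAN with $L$-Lipschitz discriminators and $\delta$-separated data.*

| Loss | Sun et al. [2]: $L=\infty$, distinct data | This work |
|---|---|---|
| Hinge | no bad basin | no bad basin for any $L$, even with repeated data |
| Linear (W-GAN) | not covered | no bad basin for any finite $L$, even with repeated data |
| Least squares, squared hinge | no bad basin | no bad basin if $L\delta\ge 2n$; constant depth is possible if $L\delta\le\kappa n$ |
| Logistic (RS-GAN) | no bad basin | worst-case depth $\sim(1-2/n)e^{-L\delta/(n-2)}$ |

**Challenges and our solutions.** The proof in [2] evaluates the loss by counting cycles in the graph of exact coincidences $y_i=x_j$. A Lipschitz constraint makes all points interact, so this formula is lost. We replace coincidences by nearest neighbors and construct a discriminator that nearly attains the resulting cycle bound. For the sharp results we use a dual min-cost flow problem, in which bad basins arise from flows that split.

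**Our contributions.**

- *Does the landscape theorem hold at finite capacity?* It holds up to an explicit error, which is zero for large $L$ whenever the loss attains its maximum (Theorem 1).
- *Which losses need no condition on capacity or data?* Exactly those whose slopes, after scaling, lie in $\{1,0,-1,-2,\dots\}$. Every other loss can have basins of depth independent of $n$ (Theorem 2).
- *How deep are the basins of RS-GAN?* We determine the worst case, including its leading constant (Theorem 3).

Appendix A discusses related work.

## 2 Empirical Loss with a Lipschitz Discriminator

Let $X=(x_1,\dots,x_n)$ be the true data and $Y=(y_1,\dots,y_n)$ the generated data in $\mathbb R^d$, where $n\ge2$. For $0<L<\infty$, let $\mathcal F_L$ be the set of $L$-Lipschitz functions for the Euclidean norm $|\cdot|$. Let $\mathcal F_\infty=C(\mathbb R^d)$. The RpGAN loss is

$$
g_L(Y)=\frac1n\sup_{f\in\mathcal F_L}\sum_{i=1}^n h(t_i),\qquad t_i=f(x_i)-f(y_i).
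$$

**Assumption 1.** $h:\mathbb R\to\mathbb R$ is concave, and $h(t)>h(0)$ for some $t>0$.

**Assumption 2.** $\sup h=0$.

Replacing $h(t)$ by $h(-t)$ does not change $g_L$. Up to this reflection, these are exactly the assumptions of [2, Thm. 2]. Assumption 1 is in force throughout.

Let $t^*\in(0,\infty]$ be the smallest maximizer of $h$, with $t^*=\infty$ if there is none. Then $h$ is strictly increasing below $t^*$. Put $\hat h(r)=h(\min(r,t^*))$ and $\hat h(\infty)=\sup h$.

We call $X$ *$\delta$-separated* if $|x_i-x_j|\ge\delta>0$ for all $i\ne j$. We call $Y$ a *perfect recovery* if it is a permutation of $X$. Taking $f=0$ gives $g_L\ge h(0)$. At a perfect recovery $\sum_i t_i=0$, so Jensen's inequality gives $g_L=h(0)$.

For finite $L$, the function $g_L$ is continuous because $h$ is locally Lipschitz. An $L$-Lipschitz function on a subset extends to $\mathbb R^d$ [9], so it suffices to specify $f$ at the samples. We use the convention $\infty\cdot0=0$.

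**Definition 1.** As in [2], $Y$ is *global-min-reachable* if a continuous path with non-increasing loss joins it to a global minimum. The *depth* of $Y$ is

$$
\operatorname{depth}(Y)=\inf\ \sup_{u\in[0,1]}\big[g_L(Y(u))-g_L(Y)\big],
$$

where the infimum is over continuous paths from $Y$ to a perfect recovery. A point of positive depth lies in a *bad basin*.

## 3 Intuition and a Toy Example

Take $x_1,x_2$ at distance $\delta$, take $x_3$ far away, and let $Y=(x_3,x_3,x_1)$. The generator has dropped $x_2$.

**Unconstrained case.** The value $f(x_2)$ is free, so the second pair contributes $\sup h=0$. The point $y_2$ can travel to $x_2$ at no cost.

**Lipschitz case.** While $y_1=y_2$, we have $t_2-t_1=f(x_2)-f(x_1)\le L\delta$. For the logistic loss and large $L\delta$, the second pair therefore contributes about $-e^{-L\delta}$ to the sum. Moving $y_2$ away releases this constraint and raises the loss. The plateau has become a shallow basin (this is the case $n=3$ of Appendix D.2).

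In the dual problem, $y_3$ sends most of its flow to $x_1$ and a little to $x_2$. For the hinge loss there is an optimal flow made of indivisible units, and this kind of trap cannot form.

## 4 Main Theoretical Results

### 4.1 Landscape Results in Function Space

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, $X$ is $\delta$-separated, and $L\in(0,\infty]$. Let*

$$
\varepsilon=-\hat h\Big(\frac{L\delta}{2n}\Big).
$$

*(i) The minimal value $h(0)$ is attained exactly at the perfect recoveries.*

*(ii) From every $Y$ there is a path to a perfect recovery with $g_L(Y(u'))\le g_L(Y(u))+\varepsilon$ for all $u\le u'$. Each generated point moves at most once, along a segment. In particular, every $Y$ is global-min-reachable if $L\delta\ge 2nt^*$.*

*(iii) Let $y_1,\dots,y_n$ be i.i.d. from any distribution, and let $\eta\in(0,1)$. With probability at least $1-\eta$, part (ii) holds for this $Y$ with $n$ replaced by $3+\sqrt{2n\log(n/\eta)}$.*

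Remark 1: For $L=\infty$ we have $\varepsilon=0$, which recovers [2, Thm. 2]. For $h(t)=-(1-t)^2$ and $h(t)=-(1-t)_+^2$, the same conclusion already holds at $L=2n/\delta$.

Next we ask when no condition on $L$ or $X$ is needed.

**Definition 2.** The loss $h$ is *integer-sloped* if $h'(t)/h'_+(0)\in\{1,0,-1,-2,\dots\}$ wherever $h'(t)$ exists.

**Theorem 2.** *Suppose Assumption 1 holds.*

*(i) Let $h$ be integer-sloped. For every $X$, with repetitions allowed, and every $L<\infty$, the global minima are exactly the perfect recoveries, and every $Y$ is global-min-reachable. Under Assumption 2, this also holds for $L=\infty$.*

*(ii) Let $h$ not be integer-sloped. There are $\kappa>0$ and $n_0$, depending only on $h$, with the following property. Whenever $n\ge n_0$, $d\ge1$ and $0<L\delta\le\kappa n$, there are a $\delta$-separated $X$ and a $Y$ with $\operatorname{depth}(Y)\ge\kappa$. Under Assumption 2, depth at least $\kappa$ also occurs for $L=\infty$ with repeated data.*

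Remark 2: The losses $t$, $-(1-t)_+$ and $-|1-t|$ are integer-sloped. The logistic and least squares losses are not. For $c\ge0$, the loss $-(1-t)_+-c(t-1)_+$ is benign for all data if and only if $c$ is an integer.

Remark 3: Suppose $h$ attains its maximum and is not integer-sloped. Theorems 1 and 2 show that the value of $L\delta$ needed to remove all bad basins is $\Theta(n)$.

For RS-GAN we can be exact. Let $D_n(\lambda)$ be the supremum of $\operatorname{depth}(Y)$ over all $Y$ and all $\delta$-separated $X$ in $\mathbb R^d$, where $L\delta=\lambda$.

**Theorem 3.** *Let $h(t)=-\log(1+e^{-t})$. As $\lambda/n\to\infty$, uniformly in $n\ge3$ and $d\ge1$,*

$$
D_n(\lambda)=(1+o(1))\,\frac{n-2}{n}\,e^{-\lambda/(n-2)}.
$$

Remark 4: Since $D_n$ is non-increasing, $D_n(\lambda)>0$ for every finite $\lambda$. So the conclusion of [2, Thm. 2] for RS-GAN fails on some data set at every finite Lipschitz constant.

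For comparison, the basins of JS-GAN do not flatten as $L$ grows. With the logistic $h$, let

$$
g_L^{\rm JS}(Y)=\frac1{2n}\sup_{f\in\mathcal F_L}\sum_i\big[h(f(x_i))+h(-f(y_i))\big].
$$

**Proposition 1.** *Let $X$ be $\delta$-separated and $18\log(n+1)\le L\delta<\infty$. Let $Y\in\{x_1,\dots,x_n\}^n$ have largest multiplicity $m\ge2$. Then the depth of $Y$ for $g_L^{\rm JS}$ is at least $1/(4n(m+1))$.*

Theorems 1, 2 and 3 are proved in Appendices B, C and D, and Proposition 1 in Appendix E.

### 4.2 Landscape Results in Parameter Space

The positive results transfer to generator weights by the lifting argument of [2, App. K]. Write $Y=WT$, where $W$ is the last linear layer and the columns of $T$ are the last hidden features of the $n$ latent inputs.

**Proposition 2.** *At any parameter where $T$ has rank $n$, the paths of Theorems 1 and 2(i) lift to continuous parameter paths with the same loss values.*

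*Proof.* Keep the hidden layers fixed and take $W(u)=W+(Y(u)-Y)(T^\top T)^{-1}T^\top$. Then $W(u)T=Y(u)$. $\square$

### 4.3 Discussion of Implications

With distinct data and an unconstrained discriminator, all the losses in [2] give the same landscape up to scaling. At finite capacity they fall into three classes. Integer-sloped losses are always benign. Other losses with a maximizer become benign at $L\delta=\Theta(n)$. For bounded losses without a maximizer, Theorem 1 gives a depth that tends to zero with $L$, and for RS-GAN it never reaches zero.

Our lower bounds concern worst-case data and starting points. Theorem 1(iii) shows that a random start needs much less capacity. As in [2], the pairing is fixed and the discriminator is optimal. We make no claim that gradient descent-ascent follows our paths.

## 5 Conclusion

We extended the landscape theorem for RpGAN to every Lipschitz constant and found the order of the capacity it requires. We classified the losses for which it holds on all data, and computed the worst-case basin depth of RS-GAN. Among bounded non-decreasing concave losses, only the hinge loss keeps the full guarantee in all of these settings.

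# Appendix

## A Related Work

**Relativistic losses.** Jolicoeur-Martineau [3, 4] introduced RpGAN and proved that its population loss is a divergence. Huang et al. [5] proved local convergence under gradient penalties. Neither result concerns basins. The closest work is [2], from which we take the empirical formulation and the idea of decomposing a graph into cycles and trees.

**Lipschitz discriminators.** The dual description of a Lipschitz constraint by transport is known for $f$-divergences [10, 11]. Lemma 2 is its analogue for paired samples. Zhou et al. [12] study optimal discriminators and equilibria of separable losses with a Lipschitz penalty.

**Other landscape results.** No et al. [13] treat W-GAN with an infinitely wide generator. Logarajah et al. [14] treat one-dimensional MMD with trainable particle weights. Our particles have fixed weights and are only as many as the data. The linear case of Theorem 2(i) also follows directly from the classical assignment formula for the Wasserstein distance.

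**Tools.** The construction in Claim B.1 is Lindley's recursion [15]. We also use the following three facts.

- A maximizer of a finite concave function under finitely many linear constraints is characterized by the KKT conditions [16].
- A non-empty set of circulations with integer or infinite arc bounds contains an integer circulation [17].
- A continuous semialgebraic function on a compact semialgebraic set can be triangulated: after a homeomorphism from a finite simplicial complex, it is affine on each simplex [18].

## B Proof of Theorem 1 (Finite Capacity)

For part (i), suppose $Y$ is not a perfect recovery. Then some $x_j$ differs from all other samples. A small cone at $x_j$ makes $t_j$ slightly positive and leaves the other $t_i$ zero. Hence $g_L(Y)>h(0)$.

**Step 1: Compare the loss with a cycle formula.** A *nearest-point map* $\sigma:[n]\to[n]$ assigns to each $y_i$ a nearest data point $x_{\sigma(i)}$. Let $r_i=|y_i-x_{\sigma(i)}|$. By the triangle inequality,

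$$
|y_i-x_j|\ge\max(\delta/2,\ \delta-r_i)\qquad\text{for }j\ne\sigma(i).\tag{1}
$$

The *orbit* of $i$ is $\{i,\sigma(i),\sigma^2(i),\dots\}$. For a cycle $C$ of $\sigma$, let $\bar r_C$ be the mean of $r_i$ over $C$. Define

$$
\Gamma(Y,\sigma)=\frac1n\sum_{C}|C|\,\hat h(L\bar r_C).
$$

**Claim B.1.** *Let $L<\infty$ and $s>0$. Put $\tau_i=\min(s,L\bar r_C)$ if $i$ lies on a cycle $C$, and $\tau_i=s$ otherwise. Let $U$ be the largest sum of $\tau$ over an orbit. Suppose $U\le L\delta$, and $U\le L|y_i-x_j|$ whenever $j\ne\sigma(i)$. Then some $f\in\mathcal F_L$ has $t_i=\tau_i$ for all $i$.*

*Proof.* Define

$$
\mu_i=\tau_i+\max_{m\ge0}\sum_{k=1}^m\big(\tau_{\sigma^k(i)}-Lr_{\sigma^{k-1}(i)}\big).
$$

A full turn around a cycle adds a non-positive amount to the sum. So the maximum is attained with $i,\dots,\sigma^m(i)$ distinct, and $0\le\mu_i\le U$. Separating $m=0$ from $m\ge1$ gives

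$$
\mu_i=\tau_i+(\mu_{\sigma(i)}-Lr_i)_+.
$$

Take $f(z)=\max_j(\mu_j-L|z-x_j|)_+$. The hypotheses on $U$ give $f(x_i)=\mu_i$ and $f(y_i)=(\mu_{\sigma(i)}-Lr_i)_+$. $\square$

**Lemma 1.** *If every orbit has at most $H$ elements, then*

$$
\Gamma(Y,\sigma)+\hat h\Big(\frac{L\delta}{2H}\Big)\le g_L(Y)\le\Gamma(Y,\sigma).
$$

*Proof.* On a cycle $C$, every $f\in\mathcal F_L$ satisfies

$$
\sum_{i\in C}t_i=\sum_{i\in C}\big(f(x_{\sigma(i)})-f(y_i)\big)\le L|C|\bar r_C.
$$

Jensen's inequality gives $\sum_{i\in C}h(t_i)\le|C|\hat h(L\bar r_C)$. The terms outside the cycles are non-positive, which proves the upper bound.

For $L<\infty$, apply Claim B.1 with $s=\min(t^*,L\delta/(2H))$. This is allowed by (1). Outside the cycles, $h(\tau_i)=\hat h(s)$. On a cycle $C$,

$$
h(\tau_i)=\min\big(\hat h(s),\hat h(L\bar r_C)\big)\ge\hat h(s)+\hat h(L\bar r_C).
$$

Summing proves the lower bound. For $L=\infty$, use $g_\infty\ge g_{L'}$ and let $L'\to\infty$. $\square$

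**Step 2: Construct the path.** If $\sigma$ is not a permutation, choose $i$ outside its image and move $y_i$ straight to $x_i$. Set $\sigma(i)=i$ as soon as $x_i$ is a nearest point. It then remains nearest, because its Voronoi cell is convex. Before that time, choose any nearest point.

No other index maps to $i$. So the only change in the cycles is the appearance of the loop at $i$. Its contribution $\hat h(L|y_i-x_i|)/n$ is non-positive and non-increasing. Thus $\Gamma$ does not increase.

After at most $n$ such moves, $\sigma$ is a permutation. Now move each remaining $y_i$ straight to $x_{\sigma(i)}$. This preserves $\sigma$ and does not increase $\Gamma$. Lemma 1 with $H=n$ gives, for $u\le u'$,

$$
g_L(Y(u'))\le\Gamma(Y(u'),\sigma_{u'})\le\Gamma(Y(u),\sigma_u)\le g_L(Y(u))+\varepsilon.
$$

This proves (ii). We also record that, for any nearest-point map,

$$
\operatorname{depth}(Y)\le\Gamma(Y,\sigma)-g_L(Y).\tag{2}
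$$

**Step 3: Random starting points.** A move in the first stage changes only the orbit of $i$. That orbit is $\{i\}$ together with at most one other orbit, and it ends as $\{i\}$. So if the initial orbits have at most $m$ elements, we may use $H=m+1$ along the whole path.

Break ties by a fixed rule, so that the $\sigma(i)$ are i.i.d. with some law $p$. The probability that a given orbit has more than $m$ elements is at most

$$
\sum_{j_1,\dots,j_m\text{ distinct}}p_{j_1}\cdots p_{j_m}\le\frac{m!\binom nm}{n^m}\le e^{-m(m-1)/(2n)},
$$

by Maclaurin's inequality. Take $m=1+\lceil\sqrt{2n\log(n/\eta)}\rceil$ and apply a union bound. This proves (iii). $\square$

## C Proof of Theorem 2 (Classification of Losses)

### C.1 The Dual Problem

Let $\varphi(a)=\sup_t[h(t)-at]$. Then $h(t)\le\varphi(a)+at$, with equality exactly when $a$ belongs to the superdifferential $\partial h(t)$.

Treat the $2n$ samples as distinct nodes, even if their positions coincide. A *flow* consists of real numbers $a_i$ on the arcs $x_i\to y_i$ and masses $\pi_{pq}\ge0$ on transport arcs $p\to q$ between nodes, with conservation at every node. Its cost is

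$$
\Phi=\sum_i\varphi(a_i)+L\sum_{p,q}\pi_{pq}|p-q|.
$$

If $a_i>0$, call $y_i$ a source and $x_i$ a sink. If $a_i<0$, reverse these roles. A flow is *direct* if $\pi$ carries mass only from sources to sinks.

**Lemma 2.** *Every flow has $\Phi\ge ng_L(Y)$. For $L<\infty$, some direct flow attains equality. If $h$ is integer-sloped with $h'_+(0)=1$, this flow can be chosen integer with all $a_i\le1$. Under Assumption 2, the last statement also holds for $L=\infty$.*

*Proof.* Conservation gives $\sum_i a_it_i=\sum_{p,q}\pi_{pq}(f(q)-f(p))$. Together with $h(t_i)\le\varphi(a_i)+a_it_i$, this proves the inequality.

The supremum defining $g_L$ is over node values satisfying $f(q)-f(p)\le L|p-q|$. For $L<\infty$ it is attained, by compactness modulo constants. It is also attained in the stated case with $L=\infty$. There, either $h$ is a hinge and the problem is a bounded linear program, or $h(t)\to-\infty$ as $|t|\to\infty$.

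At a maximizer, the KKT conditions give a flow with $a_i\in\partial h(t_i)$ and $\pi$ supported on tight constraints. Every such flow has cost $ng_L(Y)$. In the integer-sloped case, each $\partial h(t_i)$ is an interval with integer endpoints at most $1$. So there is such a flow with integer entries [17].

Finally, decompose $\pi$ into source-to-sink paths and cycles. Delete the cycles and replace each path by a single arc. This preserves integrality and does not raise the cost. $\square$

### C.2 Integer-Sloped Losses

Normalize $h'_+(0)=1$, so that $\partial h(0)=\{1\}$. If $Y$ is not a perfect recovery, some Lipschitz $f$ has $\sum_i t_i>0$. A small multiple of $f$ shows that $g_L(Y)>h(0)$. This identifies the global minima.

The convex function $\varphi$ has its unique minimum at $1$, where it equals $h(0)$. It is therefore strictly decreasing on the part of its domain in $(-\infty,1]$. Fix a closed ball $B$ containing all samples.

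**Claim C.1.** *If $Y\in B^n$ and $g_L(Y)>h(0)$, there is a path from $Y$ in $B^n$ on which $g_L\le g_L(Y)$, with strict inequality at the end.*

*Proof.* Take an optimal direct integer flow with all $a_i\le1$. By Lemma 2, it suffices to control its cost as the points move.

If all $a_i=1$, then $\pi$ matches the generated points to the data. Move each point straight to its match. The cost decreases to $nh(0)$.

Otherwise, we claim that for some $i$ with $a_i\le0$, the node $y_i$ receives no transported mass from a data node. If some $a_i=0$, that index works. Suppose instead that there is no such $i$. Then each $y_i$ with $a_i<0$ receives mass from some $x_j$ with $a_j<0$. Following these indices gives a cycle. Remove one unit from each of its transport arcs, and add one to each of its $a_i$. This preserves conservation and strictly lowers the cost, a contradiction.

Fix such an $i$. Each supplier of $y_i$ is a node $y_j$ with $a_j=1$, which sends its entire unit to $y_i$. Move these suppliers, if any, straight to $y_i$. Then move them together with $y_i$ to $x_i$. Neither motion increases the cost.

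Now $y_i=x_i$. Add $1-a_i$ to the transport arc $y_i\to x_i$, which has length zero, and replace $a_i$ by $1$. The cost strictly decreases. $\square$

It remains to obtain a monotone path.

**Case $L<\infty$.** On $B^n$ the $t_i$ lie in a bounded interval, where $h$ has finitely many linear pieces. By Tarski–Seidenberg, $g_L$ is semialgebraic on $B^n$. Triangulate it [18]. Within a simplex, the segment from any point to a lowest vertex is non-increasing.

Let $V$ be a lowest vertex among those reachable from $Y$ by non-increasing paths. Suppose $g_L(V)>h(0)$. Follow the path of Claim C.1 from $V$ up to the infimum of the times at which $g_L<g_L(V)$. The loss is constant on this part. Its endpoint is a limit of lower points, so it lies in a closed simplex with a vertex lower than $V$. That vertex is reachable, a contradiction.

**Case $L=\infty$.** The loss depends only on which samples coincide, so it takes finitely many values. As a supremum of continuous functions, it is lower semicontinuous. Hence $\{g_\infty<g_\infty(Y)\}$ is closed, and the path of Claim C.1 has a first point in this set. The loss is constant before that point. Repeating this finitely many times reaches a global minimum. This proves part (i). $\square$

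### C.3 All Other Losses

For a finite directed multigraph $\mathcal G$, let

$$
\operatorname{val}(\mathcal G)=\sup_f\sum_e h(t_e),\qquad t_e=f(\operatorname{tail}e)-f(\operatorname{head}e),
$$

where $f$ ranges over functions on the vertices. Such an $f$ is a maximizer exactly when some circulation satisfies $a_e\in\partial h(t_e)$ for all $e$. We call this circulation a *certificate* for $f$.

For a non-empty set $S$ of edges with a common head, form $\mathcal G_S$ by redirecting these edges to one new vertex. Call $\mathcal G$ *locked* if:

- its value is attained;
- some vertex has different in-degree and out-degree;
- $\operatorname{val}(\mathcal G_S)>\operatorname{val}(\mathcal G)$ for every such $S$.

**Step 1: A locked graph exists.**

*Case 1: $h$ is not affine on $(-\infty,t^*)$.* Choose rationals $s_1<0<s_2<t^*$ with $h'_+(s_1)>h'_-(s_2)$. Choose positive integers $\ell_1,\ell_2,k$ such that

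$$
\ell_2s_2=-\ell_1s_1=:T_0,\qquad (k+1)h'_-(s_2)<k\,h'_+(s_1).
$$

Take $k+1$ paths of $\ell_2$ edges from a vertex $P$ to a vertex $Q$, and $k$ paths of $\ell_1$ edges from $Q$ to $P$. Here and below, paths have disjoint interiors. The degrees at $P$ are unequal. By Jensen's inequality, the value is the supremum of

$$
\psi(T)=(k+1)\ell_2\,h(T/\ell_2)+k\ell_1\,h(-T/\ell_1).
$$

Since $\psi'_-(0)>0>\psi'_-(T_0)$, the maximum is attained in $[0,T_0)$. All the corresponding $t_e$ are below $t^*$. In $\mathcal G_S$, give the new vertex a slightly lower value than the old head. This increases every term in $S$, so the graph is locked.

*Case 2: $h$ is affine on $(-\infty,t^*)$.* Since $h$ is not integer-sloped, $t^*<\infty$. Rescale so that $t^*=1$ and the slope below it is $1$. At some point, $h'$ lies in $(-k-1,-k)$ for an integer $k\ge0$. Hence some nearby rational $p/q>1$ has $\partial h(p/q)\subset(-k-1,-k)$.

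Take vertices with $f(P)=p$, $f(Q)=-1$ and $f(W)=0$. Join them as follows, interpolating $f$ linearly along each path.

| Part of the graph | $t_e$ | $a_e$ |
|---|---|---|
| one edge $Q\to W$ | $-1$ | $1$ |
| $k$ paths $P\to W$, each of $p+1$ edges | $p/(p+1)$ | $1$ |
| one path $P\to W$ of $q$ edges | $p/q$ | $-k-\theta$ |
| one path $P\to Q$ of $p+1$ edges | $1$ | $\theta$ |
| one edge $W\to Q$ | $1$ | $1-\theta$ |

Because $[0,1]\subset\partial h(1)$, the last column is a certificate whenever $-k-\theta\in\partial h(p/q)$. So $f$ is a maximizer. Conservation shows that every certificate has this form, with $0<\theta<1$.

In a certificate, no non-empty set of edges with a common head has total flow zero. Indeed, the incoming flows at $Q$ are positive, those at $W$ are ones and a single non-integer, and all flows are nonzero.

If $\operatorname{val}(\mathcal G_S)\le\operatorname{val}(\mathcal G)$, then $f$, with the old head's value copied to the new vertex, is a maximizer for $\mathcal G_S$. Its certificate there is also a certificate in $\mathcal G$, with total flow zero on $S$. This is impossible. Since $P$ has no incoming edge, the graph is locked.

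**Step 2: Place the graph in $\mathbb R^d$.** Let $\mathcal G$ be locked, with $m$ edges and a certificate $a$. Choose $\gamma>0$ and functions $f_S$ on the finitely many $\mathcal G_S$, each with objective at least $\operatorname{val}(\mathcal G)+\gamma$.

Put $\ell=\lfloor n/m\rfloor$. Subdivide each edge into $\ell$ or $\ell+1$ pieces, with $n$ pieces in total. Let $\rho\ge m\delta$ be large and put $R=(n+2)\rho$. Give each vertex of the subdivided graph a *site* in $\mathbb R^d$, with sites more than $3R$ apart.

For piece $i$, place $y_i^0$ at the site of its head and $x_i$ at the site of its tail. Then displace the $m$ data points at original vertices by at most $m\delta$, so that $X$ is $\delta$-separated. Let

$$
\Omega=\{Y:\max_i|y_i-y_i^0|\le R\}.
$$

Some site has unequal numbers of true and generated points, so $\Omega$ contains no perfect recovery.

Extend $a$ to the pieces. Conservation cancels all values of $f$ at the sites, so $\sum_i a_it_i\le m^2L\delta\max_e|a_e|$ at $Y^0$. Also $\sum_e\varphi(a_e)=\operatorname{val}(\mathcal G)$. Therefore

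$$
ng_L(Y^0)\le\ell\operatorname{val}(\mathcal G)+C+CL\delta,\tag{3}
$$

where $C$ depends only on $h$.

**Step 3: Bound the loss on $\partial\Omega$.**

**Claim C.2.** *Let $Y\in\Omega$ and $|y_i-y_i^0|=R$. There is a set $K\ni y_i$ of generated points of the same site that is more than $\rho$ away from the site and from all other samples.*

*Proof.* Let $K$ consist of the generated points reachable from $y_i$ by steps of length at most $\rho$ between generated points. Samples of different sites are more than $R$ apart, so $K$ belongs to one site. At most $n-1$ steps are needed, so $K$ stays at least $3\rho$ from that site. The data points of the site lie within $\rho$ of it. $\square$

The set $K$ corresponds either to one piece, or to several last pieces with a common head. Let $S$ be the set of original edges containing these pieces. Assign to $\ell$ pieces of each edge $e$ the difference of $f_S$ along $e$. Assign difference $0$ to the extra piece, if there is one.

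These differences are realized by a function that is constant on $K$ and constant on the remaining samples of each site. To construct it, use $\ell f_S$ at the original vertices and propagate values from the tail of each edge. On an edge of $S$, stop at $K$, and fill in the remaining sites backward from the original head. If $K$ contains several last pieces, they all end with $\ell$ times the value of $f_S$ at the new vertex.

The values used are bounded by a number $M$ that does not depend on $\rho$. Choose $\rho\ge 2M/L$. The function is then $L$-Lipschitz on the samples, so

$$
ng_L(Y)\ge\ell(\operatorname{val}(\mathcal G)+\gamma)-m|h(0)|\qquad\text{on }\partial\Omega.\tag{4}
$$

Every path from $Y^0$ to a perfect recovery crosses $\partial\Omega$. By (3) and (4),

$$
n\operatorname{depth}(Y^0)\ge\gamma\lfloor n/m\rfloor-C-m|h(0)|-CL\delta.
$$

This is at least $\kappa n$ when $\kappa$ is small, $n\ge n_0$ and $L\delta\le\kappa n$.

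For $L=\infty$, omit the displacements. Then (3) holds without its last term, and (4) follows from $g_\infty\ge g_1$. This proves part (ii). $\square$

## D Proof of Theorem 3 (Basin Depth of RS-GAN)

Rescale so that $L=1$ and $\lambda=\delta$. Put $\beta=\delta/n$ and assume $\beta\ge16$. For the logistic loss,

$$
\varphi(a)=a\log a+(1-a)\log(1-a),\qquad\varphi''(a)=\frac1{a(1-a)}.
$$

Equality in Lemma 2 forces $a_i=h'(t_i)\in(0,1)$ at an optimal discriminator. So an optimal direct flow is a non-negative matrix $\pi$, where $\pi_{ij}$ is sent from $y_i$ to $x_j$, and both row $i$ and column $i$ sum to $a_i$. We view $\pi$ as a circulation on $[n]$.

### D.1 Upper Bound

**Proof sketch.** At a local minimum, each generated point is close to a data point, and at least two indices lie on cycles. This allows a larger $s$ in Claim B.1.

**Step 1: Reduce to a local minimum.** Given $Y$, take a closed ball $B$ with all samples in its interior, and let $\eta>0$. The component of $Y$ in $B^n\cap\{g_1<g_1(Y)+\eta\}$ is relatively open and path-connected. A minimizer $Z$ over its closure has $g_1(Z)\le g_1(Y)$, so it belongs to the component.

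No point of $Z$ lies on $\partial B$, because moving it toward the center would strictly lower the cost of an optimal flow. Thus $Z$ is a local minimum, and $\operatorname{depth}(Y)\le\max(\eta,\operatorname{depth}(Z))$.

We may therefore assume that $Y$ is a local minimum. Fix a nearest-point map $\sigma$ and any optimal $\pi$. By Lemma 2, $(Y,\pi)$ is a joint local minimum of $\Phi$.

**Step 2: Show that $a_i\le3/4$.** Since $\Phi\le0$ and $\varphi\ge-\log2$, the transport cost is at most $n\log2$. By (1), the arcs $(i,j)$ with $j\ne\sigma(i)$ carry total mass at most $2n\log2/\delta<1/4$.

Decompose $\pi$ into distinct weighted simple cycles. Those that use such an arc have total weight below $1/4$. The others are cycles of $\sigma$, which are disjoint. Each has weight at most $1/2$, since otherwise reducing its weight would lower $\Phi$. Hence $a_i\le3/4$, and $\varphi''(a_i)\le4/a_i$.

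**Step 3: Apply the second-order condition.** Put $r=64n^2/\delta$. We show that for every $i$,

$$
\pi_{i\sigma(i)}>0,\qquad r_i\le r,\qquad\text{and }r_i=0\text{ if }\sigma(i)=i.\tag{5}
$$

Call $j$ a target if $\pi_{ij}>0$. If $y_i=x_j$ for a target $j$, then (5) is immediate. Suppose not.

For each target $j$, let $b^j$ be the sum of the weighted cycles that use the arc $(i,j)$. Its row sums satisfy $b^j_k\le\pi_{ij}$ and $\sum_jb^j_k\le a_k$. So the numbers $w_j=\sum_kb^j_k/a_k$ satisfy $\sum_jw_j\le n$.

Move $y_i$ a signed distance $v$ toward $x_j$, and replace $\pi$ by $\pi+\theta b^j$. The cost is smooth near $(v,\theta)=(0,0)$, where

$$
\Phi_{v\theta}=-\pi_{ij},\qquad
\Phi_{\theta\theta}=\sum_k\varphi''(a_k)(b_k^j)^2\le4\pi_{ij}w_j,\qquad
\Phi_{vv}\le\sum_{\text{targets }k\ne j}\frac{\pi_{ik}}{|y_i-x_k|}.
$$

The Hessian is positive semidefinite, so

$$
\pi_{ij}\le4w_j\sum_{\text{targets }k\ne j}\frac{\pi_{ik}}{|y_i-x_k|}.\tag{6}
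$$

Let $p=\pi_{i\sigma(i)}$. Summing (6) over $j$ and using (1) gives

$$
a_i\le\frac{4np}{r_i}+\frac{8na_i}{\delta}\le\frac{4np}{r_i}+\frac{a_i}2,
$$

where the first term is absent if $p=0$. Hence $p>0$ and $r_i\le8np/a_i$.

Now (6) with $j=\sigma(i)$ gives $p\le8w_{\sigma(i)}a_i/\delta\le8na_i/\delta$, so $r_i\le r$. If $\sigma(i)=i$, then $b^i$ is a loop and $w_i=p/a_i$. This would give $p\le8p/\delta$, which is impossible. So (5) holds.

**Step 4: At least two indices lie on cycles.** Suppose $\sigma(i)=i$, so that $y_i=x_i$. While $\pi_{ii}<a_i$, there are $k,j\ne i$ with $\pi_{ki},\pi_{ij}>0$. Shift the smaller of these masses from $(k,i)$ and $(i,j)$ to $(k,j)$ and $(i,i)$. Row and column sums are preserved, and the triangle inequality shows that the cost does not increase.

After finitely many shifts we have an optimal flow with $\pi_{ki}=0$ for all $k\ne i$. Since (5) holds for every optimal flow, no other index maps to $i$. Every orbit ends in a cycle, so $\{i\}$ cannot be the only cycle.

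**Step 5: Conclude.** Take $s=(\delta-3r)/(n-2)>0$ in Claim B.1. Two indices have $\tau_i\le r$, so

$$
U\le2r+(n-2)s=\delta-r.
$$

By (1) and (5), the claim applies. Combining it with (2) and $-h(s)\le e^{-s}$ gives

$$
\operatorname{depth}(Y)\le\frac Nn\,e^{-s},
$$

where $N=n-2$ if $r\le s$, and $N=n$ otherwise. Indeed, when $r\le s$, only indices outside the cycles contribute to the error.

Since $r=64n/\beta$, we have $s=\delta/(n-2)-O(1/\beta)$. For large $\beta$, the inequality $r>s$ forces $n>\beta^2/128$. So $N=(1+o(1))(n-2)$ in both cases, which proves the upper bound.

### D.2 Lower Bound

**Step 1: Construct the data.** For large $\beta$, let $k=\lceil ne^{-\beta/2}\rceil$ and $\ell=n-2k$. Then $k\le\ell$. Take three paths between vertices $P$ and $Q$:

- a *forward* path $P\to Q$ with $k$ edges;
- a *return* path $Q\to P$ with $k$ edges;
- an *extra* path $P\to Q$ with $\ell$ edges.

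Place the samples as in Appendix C.3, with $\rho\ge\delta$ large. The first data point $x_1$ of the forward path lies at the site of $P$. The first data point $x_2$ of the extra path lies at distance $\delta$ from it. No other point is displaced.

Let $\alpha=1/(1+e^{\delta/\ell})$. Send flows $1/2$, $1/2+\alpha$ and $\alpha$ along the forward, return and extra paths. The transport cost at $Y^0$ is $\alpha\delta$. We have $\ell\varphi(\alpha)+\alpha\delta=\ell h(\delta/\ell)$. Also $\varphi(1/2+\alpha)\le-\log2+4\alpha^2$, by $\log(1+z)\le z$. Therefore

$$
ng_1(Y^0)\le-2k\log2+4k\alpha^2+\ell h(\delta/\ell).\tag{7}
$$

**Step 2: Construct the barrier.** Let $y_*$ be the last generated point of the return path. Let $\Omega'$ be the part of $\Omega$ where $|y_*-x_1|\le k$. It contains no perfect recovery, because no generated point reaches $x_2$. For large $\beta$,

$$
-\ell\,h\big((\delta-k)/\ell\big)\le ne^{1-\beta}\le k/3.\tag{8}
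$$

Fix $T>0$. We show that if $\rho$ is large enough, then

$$
ng_1(Y)\ge-2k\log2+nh(T)\qquad\text{on }\partial\Omega'.\tag{9}
$$

In both cases below, set $f(y_*)=0$ and $f(x_2)=\delta-k$, and give the site of $Q$ the value $0$. Unless stated otherwise, interpolate linearly along each path, using one value for all samples of each site other than $P$. The values at $P$ will be $1$-Lipschitz, and a large $\rho$ takes care of all other pairs.

*Case 1: $|y_*-x_1|=k$.* Set $f(x_1)=k$. The objective is $kh(1)+kh(0)+\ell h((\delta-k)/\ell)$. Since $h(1)-h(0)>1/3$, inequality (8) gives (9).

*Case 2: another point is at distance $R$ from its site.* Set $f(x_1)=0$. Claim C.2 gives a detached set $K$, which does not contain $y_*$. On each path that meets $K$, we can make all differences at least $T$. For a single point, propagate values from the two ends as in Appendix C.3. If $K$ consists of both generated points at $Q$, give it the value $-nT$ and interpolate to that value.

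If only the extra path meets $K$, the objective is at least $2kh(0)+\ell h(T)$. Otherwise, by (8), it is at least $kh(0)+nh(T)-k/3$. Both bounds imply (9).

**Step 3: Conclude.** Subtract (7) from (9). Since $T$ is arbitrary and $D_n$ is a supremum over data sets,

$$
nD_n(\delta)\ge\ell\log(1+e^{-\delta/\ell})-4ke^{-2\delta/\ell}=(1-o(1))\,\ell e^{-\delta/\ell}.
$$

If $k=1$, then $\ell=n-2$ and we are done. If $k\ge2$, then $k\le2ne^{-\beta/2}$, so both $\ell/n$ and $(n-2)/n$ equal $1-O(e^{-\beta/2})$. Hence

$$
\frac\delta\ell-\frac\delta{n-2}=O(\beta e^{-\beta/2})=o(1),
$$

and the lower bound follows. $\square$

## E Proof of Proposition 1 (Basins of JS-GAN)

Following [2], let $\xi(k)=\sup_t[h(t)+kh(-t)]$. Then $\xi(0)=0$. For $k\ge1$ the maximizer is $t=-\log k$, and evaluating the objective of $\xi(k-1)$ there gives

$$
\xi(k-1)-\xi(k)\ge\log(1+1/k)\ge\frac1{k+1}.
$$

Let $m_j$ be the multiplicity of $x_j$ in $Y$. Dropping the Lipschitz constraint gives $2n\,g_L^{\rm JS}(Y)\le\sum_j\xi(m_j)$.

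Every path from $Y$ to a perfect recovery contains a point $Y'$ with $\max_i|y_i'-y_i|=\delta/3$. Choose an index $i_0$ attaining this maximum, and let $m_j'$ count the indices $i\ne i_0$ with $y_i=x_j$.

Put $T=L\delta/6\ge3\log(n+1)$. Set $\mu_j=-\log m_j'$ if $m_j'\ge1$, and $\mu_j=T$ otherwise. Take

$$
f(z)=\max_j\big(\mu_j-L|z-x_j|\big).
$$

Then $f(x_j)\ge\mu_j$ and $f(y_{i_0}')\le-T$. If $i\ne i_0$ and $y_i=x_j$, then $f(y_i')\le\max(\mu_j,-3T)=\mu_j$. Therefore

$$
2n\,g_L^{\rm JS}(Y')\ge\sum_j\xi(m_j')-(n+1)e^{-T}\ge2n\,g_L^{\rm JS}(Y)+\frac1{m+1}-\frac1{(n+1)^2}.
$$

Since $(n+1)^2\ge2(m+1)$, the depth is at least $1/(4n(m+1))$. $\square$
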